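# Stable Sub-Data of Optimal Size for Kernel Learning on Arbitrary Data Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise sub-data selection first reduces a data set to representative points. It then samples among them with probabilities proportional to the absolute prediction weights at the test location. The variance is governed by the $\ell_1$ norm of these weights, and general bounds on this norm grow as the square root of the number of representatives. We show that the norm can be kept bounded at every location, at only a constant-factor cost in size. Let $D$ be the least number of noiseless linear measurements that determine every function in the unit ball of a reproducing kernel Hilbert space (RKHS) to uniform accuracy $\delta$ on a given set. For Gaussian, Matérn, Laplace, rational quadratic and many other kernels, we select $O(D)$ points of the set that attain accuracy $\delta$ with weights of bounded $\ell_1$ norm. The constants do not depend on the set, the bandwidth or the accuracy. Sampling $n$ responses per test location then gives the parametric rate $1/n$, and misspecification is amplified only by a constant. Smoothness alone does not explain the result. We construct an infinitely smooth radial kernel on the plane for which it fails, and show that for general Gaussian mixtures a polylogarithmic loss is necessary and sufficient.

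## 1 Introduction

Kernel methods are hard to apply when a data set is large or its responses are expensive. Sketching methods reduce the cost while preserving the prediction error averaged over locations (Alaoui & Mahoney, 2015; Rudi et al., 2017). Anonymous (n.d.) asks instead for accuracy at each test location, and proposes a two-stage scheme. The data are summarized by $L$ cluster centers, and $f_0(x)$ is approximated by a combination $\sum_s w_s(x)f_0(s)$ of the values at the centers. A budget of $n$ responses is then spread over the centers in proportion to $|w_s(x)|$. This allocation minimizes the variance, and the minimum is
$$\frac{\sigma^2}{n}\Big(\sum_s|w_s(x)|\Big)^2. \tag{1}$$
That paper states a rate of $1/n$ under the assumption that the weighted mean square of the $j$-th eigenfunction grows like $j^\beta$ with $\beta>1/2$. When the eigenfunctions are uniformly bounded, such growth is impossible. Formula (1) shows what the scheme needs instead: few representatives, a small bias, and weights whose $\ell_1$ norm is bounded at every $x$. The supremum of this norm is called the Lebesgue constant. This article asks whether the three requirements can be met together on an arbitrary data set.

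Existing results do not give all three. For a space of dimension $D$, Krieg et al. (2024) combine the design of Kiefer & Wolfowitz (1960) with sparsification to obtain $2D$ points and a Lebesgue constant $O(\sqrt D)$. This order is sharp for general spaces, where a bounded constant can require exponentially many points (Kashin et al., 2023). A similar square root multiplies the misspecification error in kernel bandits (Bogunovic & Krause, 2021). Neumayer et al. (2026) and Neumayer & Ullrich (2026) compare function values with arbitrary linear measurements for uniform approximation in a general RKHS, but their subject is the error from exact data. Bounded Lebesgue constants are known for Sobolev kernels at quasi-uniform points of a manifold (Hangelbroek et al., 2010). For polynomials, norming sets of optimal size exist on convex bodies (Dai & Prymak, 2024) and on uniformly perfect subsets of the line (Pinasco & Venuti, 2026). For smooth kernels the placement of the points is delicate. Equally spaced points, which are the $k$-means centers of the uniform law on an interval, cannot combine stability with geometric convergence for analytic functions (Platte et al., 2011).

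We answer the question affirmatively for the stationary kernels in common use. On every bounded set, and at every small accuracy, a bounded Lebesgue constant costs only a constant factor over the best noiseless method for that same set and accuracy. The benchmark is a numerical rank, which can be far smaller than the dimension of a polynomial space that approximates the RKHS. For example, it is only $O(\log(1/\delta))$ for a fixed Gaussian kernel on the $\delta^2$-neighborhood of a segment, in any dimension.

The proof has two new parts. The first is a doubling inequality for the numerical rank of the Gaussian kernel that holds on every set. The second is a selection algorithm that balances the posterior variances of two kernels. The resulting weights are products of two posterior covariances. Multiplying two reproducing kernels is a classical device: it underlies the de la Vallée Poussin kernel, and Bos & Vianello (2019) use such products with ratios of Christoffel functions to construct polynomial meshes.

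Section 2 gives the framework and the algorithm. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Representative Points in Reproducing Kernel Hilbert Spaces

We observe $y_i=f_0(X_i)+\epsilon_i$ for $i=1,\dots,N$. The covariates lie in a bounded set $\mathscr X\subset\mathbb R^p$, which may be the data set itself. The errors are independent of each other and of the covariates, with mean zero and variance $\sigma^2$.

For a positive semidefinite kernel $K$, write $\mathscr H_K$ for its RKHS, $\|\cdot\|_K$ for the norm, and $K_x=K(\cdot,x)$. The *uniform rank* of $K$ on a set $Y$ at level $\eta$ is
$$r_K(Y,\eta)=\min\big\{\dim E:\ E\subset\mathscr H_K \text{ a subspace},\ \operatorname{dist}(K_y,E)^2\le\eta\ \text{ for all } y\in Y\big\}.$$
We have $\operatorname{dist}(K_y,E)=\sup\{|f(y)|:\|f\|_K\le1,\ f\perp E\}$. Hence
$$D=r_K(\mathscr X,\delta^2)$$
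is the least number of exact continuous linear measurements from which the unit ball can be recovered with uniform error $\delta$ on $\mathscr X$.

We say that a finite set $S$ *$(\Lambda,\delta)$-covers* a point $x$ if there are weights $w_s(x)$ with
$$\sum_{s\in S}|w_s(x)|\le\Lambda,\qquad \Big\|K_x-\sum_{s\in S}w_s(x)K_s\Big\|_K\le\delta. \tag{2}$$
It covers a set if it covers each of its points. A set that $(\Lambda,\delta)$-covers $\mathscr X$ has at least $D$ elements, however large $\Lambda$ is.

If $S\subset\mathscr X$ and $x\in\mathscr X$, then (2) and the triangle inequality give, for every bounded function $f_0$,
$$\Big|f_0(x)-\sum_sw_s(x)f_0(s)\Big|\le(1+\Lambda)\,\mathcal A_\delta(f_0),\qquad \mathcal A_\delta(f_0)=\inf_{f\in\mathscr H_K}\big\{\|f_0-f\|_\infty+\delta\|f\|_K\big\}. \tag{3}$$
Here $\|\cdot\|_\infty$ is the supremum over $\mathscr X$. Thus $\Lambda$ controls the effect of misspecification as well as the variance (1).

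### 2.1 Proposed Method for Selecting Representatives

Let $\mu$ be a finitely supported nonnegative measure with total mass $|\mu|$. For a kernel $V$, put $\Sigma_V=\sum_s\mu_sV_s\otimes V_s$ and
$$v_V(x)=\langle V_x,(I+\Sigma_V)^{-1}V_x\rangle,\qquad d_V=\operatorname{tr}\Sigma_V(I+\Sigma_V)^{-1}=\sum_s\mu_sv_V(s),\qquad \gamma_V=\log\det(I+\Sigma_V).$$
The first is the posterior variance of a Gaussian process observed at each $s$ with noise variance $1/\mu_s$. The second is the effective dimension. All three can be computed from Gram matrices.

The algorithm takes a multiple $U$ of the kernel $K$, an auxiliary kernel $W$, and a number $\kappa\ge1$. For a Gaussian kernel the choices are $U=K/\delta^2$, $W=K/(2\delta^2)$ and $\kappa=2^{p+2}$. The choices for other kernels are given in Appendix A.

**Algorithm 1: Selection of stable representatives**

Set $V=\kappa UW$ (the pointwise product), $Y=\mathscr X$ and $S=\emptyset$. While $Y\neq\emptyset$, perform the following round.

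1. **Balance.** Start from $\mu=0$, and apply either move as long as one applies.
   - If some $x\in Y$ has $v_V(x)>24\kappa v_W(x)+8\kappa$, add mass $1/v_V(x)$ at $x$.
   - If $12\kappa d_W+4\kappa|\mu|>2d_V+1$, replace $\mu$ by $\mu/2$.
2. **Sparsify.** Use Lemma 4 to find a measure $\mu'$ with small support such that
$$\tfrac12(I+\Sigma)\preceq I+\Sigma'\preceq\tfrac32(I+\Sigma) \tag{4}$$
for both $V$ and $W$. Primes refer to $\mu'$. Add the support of $\mu'$ to $S$.
3. **Assign weights.** For each $x\in Y$ with $v_W(x)>1/4$, put
$$q=\frac{(I+\Sigma_W')^{-1}W_x}{v'_W(x)},\qquad g=(I+\Sigma'_V)^{-1}V_x,\qquad w_s(x)=\mu'_s\,q(s)\,g(s). \tag{5}$$
Remove these points from $Y$.

The second stage uses $n$ disjoint groups of observations $S_1,\dots,S_n$. If responses can be repeated at a representative, as in the working model of Anonymous (n.d.), each group is a copy of $S$ with new responses. If each data point has only one response, we run Algorithm 1 on the data $n$ times, deleting the selected observations after each run.

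Given a test location $x$, let $w^j$ be weights that satisfy (2) for $S_j$. Independently for each $j$, draw one $s_j\in S_j$ with probabilities $|w^j_s|/\|w^j\|_1$, and set
$$\hat f(x)=\frac1n\sum_{j=1}^n\|w^j\|_1\operatorname{sgn}(w^j_{s_j})\,y_{s_j}. \tag{6}$$
Alternatively, as in Anonymous (n.d.), one can refit by minimizing $n^{-1}\sum_j\{y_{s_j}-f(s_j)\}^2+\lambda\|f\|_K^2$. We write $\hat f_\lambda(x)$ for the value of the minimizer at $x$.

## 3 Theoretical Justification

### 3.1 Size and Stability for Standard Kernels

Let $K(x,y)=\int e^{i\xi\cdot(x-y)}\rho(\xi)\,d\xi$, where $\rho$ is an even probability density. We consider two classes of kernels.

**Condition A (finite smoothness).** For some $\nu>0$, $\rho(\xi)\asymp(1+|\xi|)^{-2\nu-p}$.

**Condition B (infinite smoothness).** There are $A\ge1$ and a nondecreasing function $u:[1,\infty)\to(0,\infty)$ such that, for all $m\ge1$,
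$$u(2m)\le Au(m),\qquad \int_{|\xi|>u(m)}\rho\le e^{-m},\qquad \rho(\xi)\ge e^{-Am}\ \text{ for }|\xi|\le u(m)/A.$$

Condition A contains the Matérn and Laplace kernels. Condition B holds with $u(m)\asymp m^{1/\alpha}$ if $\rho$ is locally bounded below and $-\log\rho(\xi)\asymp|\xi|^\alpha$ at infinity. This includes the Gaussian kernel ($\alpha=2$) and all rational quadratic and inverse multiquadric kernels ($\alpha=1$). With constant $u$, it includes band-limited kernels such as the sinc kernel.

**Theorem 1.** *(i) Let $K$ satisfy Condition A or B, and let $\theta\in(0,1]$. There are positive constants $\Lambda,C,\delta_0$, depending only on $K$ and $\theta$, with the following property. For every bounded $\mathscr X\subset\mathbb R^p$ and every $\delta\le\delta_0$, Algorithm 1 returns a set $S\subset\mathscr X$ that $(\Lambda,\theta\delta)$-covers $\mathscr X$, and*
$$|S|\le C\,r_K(\mathscr X,\delta^2).$$
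*(ii) Let $K$ be a Gaussian kernel. For every bounded $\mathscr X$ and every $\delta\in(0,1)$, the algorithm returns a set that $(26\cdot2^{p/2},13\delta)$-covers $\mathscr X$ and has at most $C_02^p\,r_K(\mathscr X,\delta^2)$ points. The constant $C_0$ is absolute.*

*In both cases, if $\mathscr X$ has $N$ points, the algorithm uses $N\cdot\operatorname{poly}(D,\log(1/\delta))$ arithmetic operations and kernel evaluations for fixed $K$ and $\theta$.*

Taking $\theta=1$ gives $D\le|S|\le CD$. The size is therefore optimal up to a constant for each set separately. No density, separation or regularity of $\mathscr X$ is assumed. A change of bandwidth, even an anisotropic one, amounts to a linear map of $\mathscr X$, so it does not affect the constants.

The main analytic input is the following inequality. It says that narrowing the Gaussian kernel and squaring the accuracy changes the uniform rank by at most a constant factor, whatever the set.

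**Lemma 1.** *Let $G(x,y)=a\exp(-t|x-y|^2)$ with $a,t>0$. For every $Y\subset\mathbb R^p$ and $\eta>0$,*
$$r_{G^2}(Y,2\eta^2)\le2^{p+2}\,r_G(Y,\eta).$$

This is a numerical counterpart of the bound of Macaulay (1927) on the growth of Hilbert functions. That bound concerns exact dimensions, which can jump under arbitrarily small perturbations of $Y$.

### 3.2 Size and Stability for General Gaussian Mixtures

A Gaussian mixture is a kernel $\int\exp(-t|x-y|^2)\,d\tau(t)$, where $\tau$ is a probability measure on $(0,\infty)$. The Gaussian, Matérn and rational quadratic kernels all have this form, so one might expect Theorem 1 to hold for the whole class. It does not.

**Theorem 2.** *(i) There is a constant $C_p$, depending only on $p$, such that the following holds for every Gaussian mixture $K$, every bounded $\mathscr X$ and every $\delta<1/2$. Some subset of $\mathscr X$ with at most $C_pD\log^p(1/\delta)$ points $(C_p,C_p\delta)$-covers $\mathscr X$.*

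*(ii) There is an infinitely differentiable Gaussian mixture $K$ on $\mathbb R^2$ with the following property. For every $\Lambda\ge1$ there are arbitrarily small $\delta$ and finite sets $\mathscr X$ such that*
$$|\mathscr X|\ge D\,\{\log(1/\delta)\}^{1/(7\Lambda)}$$
*and no proper subset of $\mathscr X$ $(\Lambda,\Lambda\delta)$-covers $\mathscr X$.*

In part (ii), two components of the mixture represent the two sides of a bipartite graph without short cycles, and the data points are its edges. The obstruction is then the one behind lower bounds for graph spanners (Althöfer et al., 1993).

### 3.3 Rate with Resampling Under the Proposed Method

**Theorem 3.** *Let $K,\Lambda,C$ and $\delta<1$ be as in Theorem 1(i) with $\theta=1$, and put $L=\lceil CD\rceil$.*

*(i) Suppose that each of $S_1,\dots,S_n$ $(\Lambda,\delta)$-covers $x\in\mathscr X$. Conditionally on the covariates, for every bounded $f_0$,*
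$$\mathbb E\{\hat f(x)-f_0(x)\}^2\le(1+\Lambda)^2\mathcal A_\delta(f_0)^2+\frac{\Lambda^2(\sigma^2+\|f_0\|_\infty^2)}{n}.$$
*If $\|f_0\|_K\le B$ and $\lambda=\sigma^2/(nB^2)$, then also*
$$\mathbb E\{\hat f_\lambda(x)-f_0(x)\}^2\le B^2\delta^2+\frac{\Lambda^2(\sigma^2+B^2)}{n}.$$

*(ii) The groups contain at most $nL$ observations in total. With repeated responses, the hypothesis of (i) holds at every $x\in\mathscr X$. With one response per point and $N>nL$, it holds at every unselected data point. If moreover the $X_i$ are i.i.d. with an arbitrary law $\pi$ on $\mathscr X$, then with probability at least $1-\alpha$ it holds outside a set of $\pi$-measure at most*
$$\frac{nL\log(N+1)+\log(1/\alpha)}{N-nL}.$$

*(iii) Suppose that the errors are Gaussian, and that locations are chosen without seeing the responses. Any estimator of $f_0(x)$ from $n$ responses has mean squared error at least $\min(1,\sigma^2/n)/7$ for some $\|f_0\|_K\le1$. If $M$ responses at fixed locations in $\mathscr X$ give mean squared error at most $\varepsilon$ for all $x\in\mathscr X$ and all $\|f_0\|_K\le1$, then*
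$$M\ge\frac{\sigma^2\,r_K(\mathscr X,14\varepsilon)}{14\varepsilon}.$$

With $\delta=n^{-1/2}$, part (i) gives the parametric rate at every covered location, with no assumption on eigenfunctions or on the covariate law. Theorem 1(i) also implies $r_K(\mathscr X,\theta^2\delta^2)\le C\,r_K(\mathscr X,\delta^2)$, so constant factors in the level change the rank only by constant factors. For fixed $\sigma>0$, large $n$ and repeated responses, part (iii) therefore shows that two costs have optimal order simultaneously: the $n$ responses read for each test location, and the $nL$ responses kept in total.

## 4 Discussion

For standard kernels, representatives can be chosen so that pointwise sub-data selection works as intended on any data set. Their number is within a constant factor of what noiseless recovery already requires. Theorem 2 shows that this depends on how regularly the spectral density decays, and not only on the smoothness of the kernel.

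The results have several limits. Our constants grow exponentially with $p$, so the bounds are informative for a moderate number of covariates. The operation count assumes exact arithmetic, and we have not tested the algorithm numerically. Conditions A and B are sufficient, but we do not have a characterization of the kernels for which Theorem 1 holds. The best power of the logarithm in Theorem 2 is also open.

## References

A. Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 1993.

Anonymous. Optimal sub-data selection for nonparametric function estimation in kernel learning with large-scale data. Manuscript under double-blind review, n.d.

N. Aronszajn. Theory of reproducing kernels. *Transactions of the AMS*, 68, 1950.

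J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.

L. Bos and M. Vianello. Tchakaloff polynomial meshes. *Annales Polonici Mathematici*, 122, 2019.

M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016. arXiv:1507.02268.

F. Dai and A. Prymak. Optimal polynomial meshes exist on any multivariate convex domain. *Foundations of Computational Mathematics*, 24, 2024.

P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 11, 1959.

T. Hangelbroek, F. J. Narcowich, and J. D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM Journal on Mathematical Analysis*, 42, 2010.

B. Kashin, S. Konyagin, and V. Temlyakov. Sampling discretization of the uniform norm. *Constructive Approximation*, 57, 2023.

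J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich. Sampling projections in the uniform norm. arXiv:2401.02220, 2024.

F. S. Macaulay. Some properties of enumeration in the theory of modular systems. *Proceedings of the London Mathematical Society*, 26, 1927.

S. Neumayer, K. Pozharska, and T. Ullrich. Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm. arXiv:2609.01578, 2026.

S. Neumayer and T. Ullrich. A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling. arXiv:2609.15556, 2026.

D. Pinasco and M. V. Venuti. Optimal polynomial meshes beyond geometric boundary regularity via Green sublevels. arXiv:2608.27618, 2026.

R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review*, 53, 2011.

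A. Rudi, L. Carratino, and L. Rosasco. FALKON: An optimal large scale kernel method. *NeurIPS*, 2017.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52, 2006.

## A Proof of Theorem 1

### A.1 Basic properties of the uniform rank

The rank $r_V(Y,\eta)$ is monotone and subadditive in $Y$, and $r_{aV}(Y,a\eta)=r_V(Y,\eta)$. It can be computed with any feature map of $V$ in place of $y\mapsto V_y$. It is zero exactly when $V(y,y)\le\eta$ on $Y$.

Suppose that the distinct features of $Y$ are $M$ orthonormal vectors. Then
$$M/2\le r_V(Y,1/2)\le M, \tag{7}$$
because the projection onto an admissible subspace has trace at least $M/2$.

Write $V\preceq V'$ if $V'-V$ is positive semidefinite. For stationary kernels, an inequality between spectral densities implies this order.

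**Lemma 2.** *If $V\preceq V'+V''$, then $r_V(Y,\eta'+\eta'')\le r_{V'}(Y,\eta')+r_{V''}(Y,\eta'')$.*

*Proof.* The map $(V'_y,V''_y)\mapsto V_y$ extends to a linear contraction from $\mathscr H_{V'}\oplus\mathscr H_{V''}$ to $\mathscr H_V$. Take the image of $E'\oplus E''$, where $E'$ and $E''$ are optimal subspaces. ∎

We also need a Taylor bound. Suppose that $V$ has spectral density $\rho_V$, and that $Y$ lies within distance $h$ of a point $z$. For every integer $k\ge1$ and every $T\in(0,\infty]$,
$$r_V(Y,\eta)\le k^p\quad\text{for}\quad \eta=\int_{|\xi|\le T}\frac{(h|\xi|)^{2k}}{(k!)^2}\rho_V+\int_{|\xi|>T}\rho_V. \tag{8}$$
To see this, use the features $e^{i\xi\cdot y}$ in $L^2(\rho_V)$, regarded as a real Hilbert space. On $|\xi|\le T$, replace $e^{i\xi\cdot(y-z)}$ by its Taylor polynomial of degree $k-1$, and elsewhere replace it by zero. The result lies in the real span of the functions $e^{i\xi\cdot z}(i\xi)^\alpha1\{|\xi|\le T\}$ with $|\alpha|<k$.

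**Lemma 3.** *Let $\mu$ be finitely supported in $Y$.*

*(a) For every $\eta>0$, $\ r_V(\{y\in Y:v_V(y)\le\eta\},2\eta)\le2d_V$.*

*(b) If $r_V(Y,\eta)\le k$ with $k>0$, and $V(y,y)\le M$ on $Y$, then*
$$d_V\le k+\eta|\mu|,\qquad\gamma_V\le k\log(1+M|\mu|/k)+\eta|\mu|.$$

*Proof.* (a) Let $E$ be spanned by the eigenvectors of $\Sigma_V$ with eigenvalue above $1$. Each contributes at least $1/2$ to $d_V$, so $\dim E\le2d_V$. Also $v_V(y)\ge\operatorname{dist}(V_y,E)^2/2$.

(b) Let $P$ project onto an optimal subspace, of dimension $k'\le k$. The eigenvalues of $\Sigma_V$ after the $k'$ largest sum to at most $\operatorname{tr}(I-P)\Sigma_V\le\eta|\mu|$. They contribute at most this amount to $d_V$ and to $\gamma_V$. The $k'$ largest contribute at most $k$ to $d_V$. Their sum is at most $M|\mu|$, so by concavity they contribute at most $k\log(1+M|\mu|/k)$ to $\gamma_V$. ∎

The next lemma is the stable-rank form of the theorem of Batson et al. (2012).

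**Lemma 4** (Cohen et al., 2016, Section 4). *For every matrix $Z$, integer $k\ge1$ and $\varepsilon\in(0,1/2)$, there is a diagonal matrix $\Pi$ with $O(k/\varepsilon^2)$ nonzero entries such that*
$$\|(\Pi Z)^\top(\Pi Z)-Z^\top Z\|\le\varepsilon\big(\|Z\|^2+\|Z\|_F^2/k\big).$$
*It can be computed in deterministic polynomial time.*

### A.2 Analysis of Algorithm 1

**Proposition 1.** *Let $U,W$ be bounded kernels on $\mathscr X$ with $W(x,x)>1/2$ for all $x$ and $r_W(\mathscr X,1/2)<\infty$. Suppose that, for some $\kappa\ge1$,*
$$r_{UW}(Y,1)\le\kappa\,r_W(Y,1/2)\qquad\text{for every }Y\subset\mathscr X. \tag{9}$$
*Then Algorithm 1 terminates with $|S|=O(\kappa\,r_W(\mathscr X,1/2))$, where the implied constant is absolute. For every $x\in\mathscr X$,*
$$\|w(x)\|_1\le13\sqrt\kappa,\qquad\Big\|U_x-\sum_sw_s(x)U_s\Big\|_U\le13.$$

*Proof.* Consider one round, and let $r=r_W(Y,1/2)$. Since $Y$ is nonempty and $W(y,y)>1/2$, we have $r\ge1$. Put $M_0=\sup_xU(x,x)W(x,x)$. By (9), $r_V(Y,\kappa)\le\kappa r$. Lemma 3(b) and the inequality $\log(1+ab)\le\log(1+a)+b$ give
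$$d_V\le\kappa r+\kappa|\mu|,\qquad\gamma_V\le\kappa r\log(1+M_0)+2\kappa|\mu|. \tag{10}$$

*Step 1: the balancing stops.* Define
$$F(\mu)=12\kappa\gamma_W+4\kappa|\mu|-\gamma_V.$$
Then $F(0)=0$, and $F\ge-\kappa r\log(1+M_0)$ by (10).

The first move increases $\gamma_V$ by $\log2$, increases $\gamma_W$ by at most $v_W(x)/v_V(x)$, and increases $|\mu|$ by $1/v_V(x)$. It therefore changes $F$ by at most
$$\frac{12\kappa v_W(x)+4\kappa}{v_V(x)}-\log2<\frac12-\log2<-\frac16.$$

For the second move, let $\zeta$ be an eigenvalue of $\Sigma$ and put $z=\zeta/(1+\zeta)$. Then
$$\log\frac{1+\zeta}{1+\zeta/2}=-\log(1-z/2)\in[z/2,\,z].$$
Thus halving $\mu$ lowers $\gamma_W$ by at least $d_W/2$ and lowers $\gamma_V$ by at most $d_V$. It lowers $F$ by at least $6\kappa d_W+2\kappa|\mu|-d_V>1/2$.

Hence there are at most $6\kappa r\log(1+M_0)$ moves.

*Step 2: the rank is halved.* When the second move no longer applies, (10) gives
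$$12\kappa d_W+4\kappa|\mu|\le2d_V+1\le3\kappa r+2\kappa|\mu|.$$
Therefore
$$d_W\le r/4,\qquad|\mu|\le3r/2,\qquad d_V\le5\kappa r/2.$$
The next round works on $Y'=\{y\in Y:v_W(y)\le1/4\}$. By Lemma 3(a), $r_W(Y',1/2)\le2d_W\le r/2$.

*Step 3: sparsification.* For $s$ in the support of $\mu$, let row $s$ of $Z$ be
$$\sqrt{\mu_s}\,\big((I+\Sigma_W)^{-1/2}W_s,\ (I+\Sigma_V)^{-1/2}V_s\big).$$
These finitely many vectors span a finite-dimensional space. Each of the two blocks has norm at most $1$, so $\|Z\|^2\le2$. Also $\|Z\|_F^2=d_W+d_V\le3\kappa r$.

Apply Lemma 4 with $k=\lceil3\kappa r\rceil$ and $\varepsilon=1/6$, and put $\mu'_s=\Pi_{ss}^2\mu_s$. This measure has $O(\kappa r)$ support points. The two diagonal blocks give
$$\|(I+\Sigma)^{-1/2}(\Sigma'-\Sigma)(I+\Sigma)^{-1/2}\|\le1/2$$
for both kernels, which is (4).

*Step 4: the weights.* Let $x\in Y\setminus Y'$. The first move does not apply and $v_W(x)>1/4$, so $v_V(x)\le56\kappa v_W(x)$. By (4), $v'_V\le2v_V$ and $v'_W\ge2v_W/3$. Hence
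$$v'_V(x)/v'_W(x)\le168\kappa<169\kappa.$$
Write $\|h\|_{\mu'}^2=\sum_s\mu'_sh(s)^2$. The functions in (5) satisfy
$$q(x)=1,\qquad\|q\|_W^2+\|q\|_{\mu'}^2=1/v'_W(x),\qquad\|g\|_V^2+\|g\|_{\mu'}^2=v'_V(x).$$
By Cauchy–Schwarz, $\|w(x)\|_1\le\|q\|_{\mu'}\|g\|_{\mu'}\le13\sqrt\kappa$.

Let $f\in\mathscr H_U$. The product theorem of Aronszajn (1950) states that $\|fq\|_{UW}\le\|f\|_U\|q\|_W$. Thus $\|fq\|_V\le\kappa^{-1/2}\|f\|_U\|q\|_W$. Since $V_x=(I+\Sigma'_V)g$,
$$f(x)=(fq)(x)=\langle fq,g\rangle_V+\sum_sw_s(x)f(s).$$
The first term on the right has absolute value at most $\kappa^{-1/2}\|f\|_U\|q\|_W\|g\|_V\le13\|f\|_U$. This proves the error bound.

Finally, the rank is at least halved in each round, and a set of rank zero is empty. So the algorithm terminates, and the support sizes are bounded by a geometric series with sum $O(\kappa\,r_W(\mathscr X,1/2))$. ∎

In each application in Sections A.3–A.5, $M_0$ is polynomial in $1/\delta$ and $r_W(\mathscr X,1/2)=O(D)$. The total number of moves is then $T=O(D\log(2/\delta))$. A move requires posterior variances at $N$ points from Gram matrices of order at most $T$, and Lemma 4 is applied to at most $T$ rows. This gives the operation count.

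### A.3 The Gaussian kernel

Take $W=K/(2\delta^2)$ and $U=2W$. Then $W(x,x)>1/2$ and $r_W(\mathscr X,1/2)=D$, which is finite because $\mathscr X$ is bounded. By Lemma 1,
$$r_{UW}(Y,1)=r_{W^2}(Y,1/2)\le2^{p+2}r_W(Y,1/2).$$
Proposition 1 with $\kappa=2^{p+2}$ gives part (ii).

For part (i), put $a=169/\theta^2$ and $U=aK/\delta^2$. The error bound of Proposition 1 then reads $\|K_x-\sum_sw_sK_s\|_K\le\theta\delta$. It remains to find a kernel $W$ with $r_W(\mathscr X,1/2)=O(D)$ that satisfies (9) for a constant $\kappa$.

### A.4 Kernels satisfying Condition A

Let $k=\lfloor\nu\rfloor+1$. Apply (8) to a cube $Q$ of side $h\le1$ with $T=1/h$. Since $k>\nu$, both integrals are $O(h^{2\nu})$. Thus $r_K(Q,C_1h^{2\nu})\le k^p$ for a constant $C_1$.

Choose $h$ by $C_1h^{2\nu}=\delta^2/a$, and partition $\mathbb R^p$ into cubes of side $h$. Let $W(x,y)$ equal $1$ if $x$ and $y$ lie in the same cube, and $0$ otherwise. Let $M(Y)$ be the number of cubes that meet $Y$. By subadditivity and (7),
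$$r_{UW}(Y,1)\le k^pM(Y)\le2k^p\,r_W(Y,1/2),\qquad r_W(\mathscr X,1/2)\le M(\mathscr X).$$

It remains to show that $M(\mathscr X)=O(D)$. Fix a smooth, even, positive definite function $\psi$ supported in the open unit ball, with $\psi(0)=1$. For $h_1\le1$, the spectral density of $h_1^{2\nu}\psi(\cdot/h_1)$ is at most a constant times
$$h_1^{2\nu+p}(1+h_1|\xi|)^{-2\nu-p}\le(1+|\xi|)^{-2\nu-p}.$$
Hence $K(x,y)\succeq c_1h_1^{2\nu}\psi((x-y)/h_1)$ for some $c_1>0$.

Choose $h_1$ by $c_1h_1^{2\nu}=2\delta^2$, and let $Y_0$ be a maximal $h_1$-separated subset of $\mathscr X$. On $Y_0$ we have $K\succeq2\delta^2I$. Lemma 2 and (7) give $D\ge|Y_0|/2$. The balls of radius $h_1$ around $Y_0$ cover $\mathscr X$, and $h_1/h$ is a constant. Therefore $M(\mathscr X)=O(|Y_0|)=O(D)$.

### A.5 Kernels satisfying Condition B

Define $m$ by $\delta^{-2}=e^{(A+2)m}$. By the choice of $\delta_0$, we may assume that $m$ exceeds any given constant. Put $R=u(m)/(2A)$ and
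$$W(x,y)=e^m\exp\{-R^2|x-y|^2/(4m)\}.$$
With $H=\{m/(\pi R^2)\}^{p/2}$, the power $W^k$ has spectral density
$$e^{km}k^{-p/2}H\exp\{-m|\xi|^2/(kR^2)\}. \tag{11}$$
Let $\xi'$ have the normalized spectral law of $W$. Then $\mathbb E\exp\{m|\xi'|^2/(2R^2)\}=2^{p/2}$, so
$$\mathbb P(|\xi'|>bR)\le2^{p/2}e^{-b^2m/2}\qquad(b>0). \tag{12}$$

*The rank of $W$.* Since $R\ge u(1)/(2A)$, we have $H\le e^m/4$ for large $m$. On $|\xi|\le2R$, the density of $W$ is therefore at most $e^{2m}/4\le\rho(\xi)/(4\delta^2)$. By (12), its mass outside this ball is at most $2^{p/2}e^{-m}\le1/4$. Thus $W\preceq K/(4\delta^2)+V''$ with $V''(y,y)\le1/4$. Lemma 2 gives
$$r_W(\mathscr X,1/2)\le r_{K/(4\delta^2)}(\mathscr X,1/4)=D.$$

*Verification of (9).* The spectral measure of $UW$ is $ae^{(A+3)m}$ times the law of $\xi+\xi'$, where $\xi$ has density $\rho$ and is independent of $\xi'$. By the doubling property of $u$, there is a constant $b$, depending only on $A$, with
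$$u((A+4)m)\le bR,\qquad b^2\ge2(A+4).$$
By Condition B and (12), the spectral mass of $UW$ outside the ball of radius $2bR$ is at most $a(1+2^{p/2})e^{-m}\le1/2$. Its density is everywhere at most $ae^{(A+3)m}H$.

Let $k$ be the least power of two with $k\ge\max(4b^2,A+5)$. On the ball of radius $2bR$, the density (11) is at least $e^{(A+4)m}k^{-p/2}H$. For large $m$ this exceeds $ae^{(A+3)m}H$. Hence $UW\preceq W^k+V''$ with $V''(y,y)\le1/2$. Lemma 2 and $\log_2k$ applications of Lemma 1 give
$$r_{UW}(Y,1)\le r_{W^k}(Y,1/2)\le k^{p+2}\,r_W(Y,1/2).$$
This is (9) with $\kappa=k^{p+2}$, and Theorem 1 follows. ∎

## B Proof of Theorem 2

Write $G_t(x,y)=\exp(-t|x-y|^2)$. Its spectral law is $N(0,2tI)$.

### B.1 Upper bound

In this subsection, implied constants depend only on $p$. Choose $t_*$ with
$$\tau([t_*,\infty))\ge4\delta^2\ge\tau((t_*,\infty)).$$
Split $K=K_0+K_1$ into the contributions of $t\le t_*$ and $t>t_*$.

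For $t\in[t_*,2t_*]$, comparison of spectral densities gives $G_t\preceq2^{p/2}G_{t_*}^2$. Hence $K_0G_{t_*}\preceq2^{p/2}G_{t_*}^2$. Put $W=G_{t_*}/(2\delta^2)$ and $U=2^{-p/2}K_0/\delta^2$. Then $UW\preceq2W^2$, so Lemmas 1 and 2 give (9) with $\kappa=2^{p+2}$.

Proposition 1 yields $O(r_{G_{t_*}}(\mathscr X,\delta^2))$ points, and weights with $\|w\|_1=O(1)$ whose error for $K_0$ is $O(\delta)$. Since $K_1(y,y)\le4\delta^2$, their error for $K_1$ is at most $2\delta(1+\|w\|_1)$. The squared error for $K$ is the sum of these two squared errors.

Let $M$ cubes of a grid of side $t_*^{-1/2}$ meet $\mathscr X$. Apply (8) to $G_{t_*}$ on one cube with $T=\infty$. This gives $\eta\le C^k/k!$, which is at most $\delta^2$ for some $k=O(\log(1/\delta))$. Thus
$$r_{G_{t_*}}(\mathscr X,\delta^2)=O(M\log^p(1/\delta)).$$

Finally, let $Y_0$ be a maximal $C't_*^{-1/2}$-separated subset of $\mathscr X$. If $C'$ is large enough, the off-diagonal row sums of $G_t$ on $Y_0$ are at most $1/2$ for all $t\ge t_*$. Then $G_t\succeq I/2$, and so $K\succeq2\delta^2I$ on $Y_0$. As in Section A.4, $M=O(|Y_0|)=O(D)$.

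### B.2 Lower bound

*The kernel.* Put $t_0=1$. For $j\ge1$, choose an integer $q_j\ge(50t_{j-1})^2$ and set
$$t_j=q_j^{14},\qquad\delta_j=q_j^{-20q_j},\qquad\tau_j=q_j^4\delta_j^2.$$
Let $\tau_0=1-\sum_{j\ge1}\tau_j\ge1/2$ and $K=\sum_{j\ge0}\tau_jG_{t_j}$. This kernel is infinitely differentiable, since $\sum_j\tau_jt_j^k<\infty$ for every $k$.

Fix $\Lambda\ge1$ and put $g=\lceil3\Lambda\rceil+2\le6\Lambda$. Take $j$ large, and write $q=q_j$, $t=t_j$ and $\delta=\delta_j$.

*The data.* There is a bipartite graph $\Gamma$, with both sides indexed by $\{1,\dots,q\}$, that has at least $q^{1+1/g}-2q$ edges and no cycle of length at most $g$. This follows from the deletion argument of Erdős (1959). Keep each possible edge with probability $q^{-1+1/g}$. The expected number of short cycles is at most $\sum_{k\le g}q^{k/g}\le2q$, and we delete one edge from each.

Let $z_c=\cos\{(2c-1)\pi/(2q)\}$, $1\le c\le q$, be the Chebyshev nodes. They are at least $q^{-2}$ from each other and from $\pm1$. Let $\mathscr X\subset[-1,1]^2$ consist of the points
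$$x(c,a,b)=(z_c+bq^{-6},\ aq^{-11}),\qquad1\le c\le q,\quad(a,b)\in\Gamma.$$
Then $|\mathscr X|\ge q^2(q^{1/g}-2)$.

Define also $q^2$ anchors $y(c,b)=(z_c+bq^{-6},0)$. The point $x(c,a,b)$ is within $q^{-10}$ of $y(c,b)$, and at least $q^{-6}$ from every other anchor.

*The rank is $O(q^2)$.* Split $K$ into three parts.

- The components with index below $j$ have $t_i\le t_{j-1}$. In the plane, the spectral law of $G_{t_i}$ satisfies $\mathbb E|\xi|^{2k}=(4t_i)^kk!$. Apply (8) with $h=2$, $T=\infty$ and $k=100q$. These components have rank at most $k^2$ at level
$$(16t_{j-1})^k/k!\le(16et_{j-1}/k)^k\le q^{-50q}\le\delta^2/4.$$
- For the component $\tau_jG_t$, each feature is within squared distance $2\tau_jtq^{-20}=2\delta^2/q^2$ of the feature of its anchor. Its rank at level $\delta^2/4$ is at most $q^2$.
- The remaining components have total mass at most $\delta^2/4$, so their rank at that level is zero.

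By Lemma 2, $D\le(10^4+1)q^2$. Since $\log(1/\delta)=20q\log q$ and $1/g\ge1/(6\Lambda)$, the stated lower bound on $|\mathscr X|$ holds for large $j$.

*No point can be omitted.* Fix $x_0=x(c_0,a_0,b_0)$. Delete the edge $(a_0,b_0)$ from $\Gamma$, and let $\phi$ be the graph distance from the left vertex $a_0$, truncated at $g$. Write $\phi_a$ and $\phi'_b$ for its values on the left and right sides. Since $\Gamma$ has no short cycles, $\phi'_{b_0}-\phi_{a_0}=g$. On every other edge, $|\phi'_b-\phi_a|\le1$.

Let $P$ be the polynomial of degree below $q$ with $P(aq^{-11})=\phi_a$ for all $a$. With $T_k$ the Chebyshev polynomials, let
$$\ell(z)=\frac1q\Big\{1+2\sum_{k=1}^{q-1}T_k(z_{c_0})T_k(z)\Big\}.$$
Then $\ell(z_c)=1\{c=c_0\}$, and $|\ell|\le2$ and $|\ell'|\le2q^2$ on $[-1,1]$. Define $f=f_1-f_2$, where
$$f_1(x)=\sum_b\phi'_b\,G_t(x,y(c_0,b)),\qquad f_2(x)=e^{z_{c_0}^2-|x|^2}\ell(x_1)P(x_2).$$

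At $x(c,a,b)$, the function $f_1$ equals $\phi'_b1\{c=c_0\}+O(gq^{-6})$. The factor $e^{z_{c_0}^2-|x|^2}\ell(x_1)$ equals $1\{c=c_0\}$ at $(z_c,0)$ and has gradient $O(q^2)$ on the square. Since $x(c,a,b)$ is within $2q^{-5}$ of $(z_c,0)$,
$$f(x(c,a,b))=(\phi'_b-\phi_a)1\{c=c_0\}+O(gq^{-3}).$$
For large $j$, therefore, $f(x_0)\ge g-1$ and $|f|\le2$ on $\mathscr X\setminus\{x_0\}$.

We next bound the norm of $f$. First,
$$\|f_1\|_K\le\tau_j^{-1/2}\|f_1\|_{G_t}\le\frac{gq}{q^2\delta}\le\frac1{2\delta}.$$
The absolute values of the coefficients of $\ell$ sum to at most $2\cdot3^q$. By Lagrange's formula, those of $P$ sum to at most $gq(2q^{11})^q$. The function $e^{-|x|^2}x^\alpha$ has $G_1$-norm $(\alpha!/2^{|\alpha|})^{1/2}$, by the basis in Appendix D. This is at most $q^q$ when $\alpha_1,\alpha_2<q$. Thus
$$\|f_2\|_K\le\sqrt2\,\|f_2\|_{G_1}\le q^{13q}\le1/(2\delta)$$
for large $j$, and $\|f\|_K\le1/\delta$.

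If a subset of $\mathscr X\setminus\{x_0\}$ were to $(\Lambda,\Lambda\delta)$-cover $x_0$, then (2) would give
$$g-1\le f(x_0)\le2\Lambda+\Lambda\delta\|f\|_K\le3\Lambda.$$
This contradicts the choice of $g$. ∎

## C Proof of Theorem 3

(i) The summands in (6) are independent, because the groups are disjoint. The $j$-th has mean $\sum_sw^j_sf_0(s)$ and second moment at most $\Lambda^2(\sigma^2+\|f_0\|_\infty^2)$. Together with (3), this gives the first bound.

For the second bound, condition on the draws. A linear estimator $\sum_ja_jy_{s_j}$ has mean squared error at most
$$Q(a)=B^2\Big\|K_x-\sum_ja_jK_{s_j}\Big\|_K^2+\sigma^2\|a\|_2^2.$$
The weights of $\hat f_\lambda(x)$ minimize $Q$ when $n\lambda=\sigma^2/B^2$. Compare them with $a_j=\|w^j\|_1\operatorname{sgn}(w^j_{s_j})/n$. Over the draws, $\sum_ja_jK_{s_j}$ has mean within $\delta$ of $K_x$. Its variance is at most $\Lambda^2/n$, because $K(s,s)=1$. Also $\|a\|_2^2\le\Lambda^2/n$. Taking expectations gives the bound.

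(ii) By monotonicity of the rank, each group has at most $L$ points. The claim for repeated responses is Theorem 1. With single responses, an unselected data point is present in all $n$ runs, so every group covers it.

The last claim is a standard sample compression argument. There are at most $(N+1)^{nL}$ sequences of $n$ index sets of size at most $L$. Fix one, and condition on the covariates that it indexes. These determine the set of locations covered by all $n$ groups, which is closed. If its complement has $\pi$-measure above $\varepsilon$, then the probability that all the other covariates are covered is at most $e^{-\varepsilon(N-nL)}$. A union bound gives the claim. At a covered location, weights satisfying (2) can be found by convex programming.

(iii) Let $\mu$ put mass $\sigma^{-2}$ at the location of each observation. The best test between $f$ and $-f$ has average error probability $\Phi(-\|f\|_\mu)$, where $\Phi$ is the standard normal distribution function. If $\|f\|_\mu\le1$, every estimator of $f_0(x)$ therefore has mean squared error at least
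$$\Phi(-1)f(x)^2\ge f(x)^2/7$$
on average over the two hypotheses.

For the first claim, take $f=\min(1,\sigma/\sqrt n)K_x$. It satisfies $\|f\|_K\le1$ and $\|f\|_\mu\le1$ for every design of size $n$.

For the second claim, use
$$v_K(x)=\sup\{f(x)^2:\|f\|_K^2+\|f\|_\mu^2\le1\}.$$
It follows that $v_K\le7\varepsilon$ on $\mathscr X$, and hence $d_K\le7\varepsilon M/\sigma^2$. Lemma 3(a) gives $r_K(\mathscr X,14\varepsilon)\le14\varepsilon M/\sigma^2$. ∎

## D Proof of Lemma 1

By rescaling the points and the level, we may assume that $G(x,y)=\exp(-|x-y|^2/2)$. The spaces $\mathscr H_G$ and $\mathscr H_{G^2}$ have the orthonormal bases
$$e_\alpha(x)=\frac{x^\alpha}{\sqrt{\alpha!}}\,e^{-|x|^2/2},\qquad e'_\alpha(x)=\frac{2^{|\alpha|/2}x^\alpha}{\sqrt{\alpha!}}\,e^{-|x|^2},\qquad\alpha\in\mathbb N_0^p$$
(Steinwart et al., 2006). Thus $e_\alpha e_\beta=c_{\alpha\beta}\,e'_{\alpha+\beta}$, where
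$$c_{\alpha\beta}^2=\prod_{i=1}^p\binom{\alpha_i+\beta_i}{\alpha_i}2^{-\alpha_i-\beta_i}.$$
These are the coefficients of a balanced beam splitter in quantum optics. The negative binomial series gives $\sum_\beta c_{\alpha\beta}^2=2^p$ for every $\alpha$. For fixed $\beta$, the products $e_\alpha e_\beta$ are orthogonal as $\alpha$ varies. Consequently,
$$\sum_\beta\|fe_\beta\|_{G^2}^2=2^p\|f\|_G^2\qquad(f\in\mathscr H_G). \tag{13}$$

Let $J:\mathscr H_{G^2}\to\mathscr H_G\otimes\mathscr H_G$ be the isometry with $J(G^2)_y=G_y\otimes G_y$. Its adjoint sends $f\otimes h$ to the product $fh$. We may assume that $r=r_G(Y,\eta)$ is finite. Let $P$ project onto an optimal subspace, put $Q=I-P$, and define
$$T=J^*(I-Q\otimes Q)J.$$
Then $0\preceq T\preceq I$ and $I-Q\otimes Q\preceq P\otimes I+I\otimes P$. Applying (13) to an orthonormal basis of the range of $P$ gives
$$\operatorname{tr}T\le2\cdot2^p\,r.$$

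Let $E'$ be spanned by the eigenvectors of $T$ with eigenvalue above $1/2$. Then $\dim E'\le2^{p+2}r$. For every $y\in Y$,
$$\tfrac12\operatorname{dist}\big((G^2)_y,E'\big)^2\le\big\langle(G^2)_y,(I-T)(G^2)_y\big\rangle=\|QG_y\|_G^4\le\eta^2.$$
Hence $r_{G^2}(Y,2\eta^2)\le2^{p+2}r$. ∎
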